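# Equilibrium programming with private foresight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider repeated proximal play in smooth games with compact convex strategy sets. Each player $i$ forecasts each rival $j$ by a separate linear rule with finite memory and mean horizon $\theta_{ij}$. We ask which systems of rules lead to equilibrium for all sufficiently small constant steps. For games that are convex-concave near the feasible set, the condition is $\theta_{ij}+\theta_{ji}=h_i+h_j$. For games that are monotone in the sense of Flåm and Antipin, it is $\theta_{ij}=h_j+s_j-s_i$. In both cases a solution with all $h_i>1/2$ is sufficient, and one with all $h_i\ge 1/2$ is necessary. For games with a monotone gradient map, $\theta_{ij}=1+s_j-s_i$ is necessary and sufficient. The convergence results admit Bregman distances. The counterexamples have polynomial costs and Euclidean distances.

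*Keywords:* Noncooperative games; Convex-concave games; Proximal algorithms; Bregman distances; Forecasts; Delays

## 1. Introduction

Let each of $N\ge2$ players choose a strategy $x_i$ in a nonempty compact convex subset $X_i$ of a Euclidean space $E_i$. We seek a Nash equilibrium, that is, a point $x^*\in X:=\prod X_i$ such that

$$x_i^*\in\operatorname{argmin}\{F_i(x^*_{-i},x_i)\mid x_i\in X_i\}\quad\text{for all } i. \tag{1.1}$$

All games in this paper are *smooth*. By this we mean that each cost $F_i$ is of class $C^3$ on $E:=\prod E_i$, and is convex in $x_i$ on a product $U=\prod U_i$ of open convex sets $U_i\supset X_i$. The gradient map and the Ky Fan function are

$$m(x):=(\nabla_iF_i(x))_i,\qquad K(x,y):=\sum_i\{F_i(x)-F_i(x_{-i},y_i)\}.$$

**Definition 1.1.** The game is

- *convex-concave* if $K(\cdot,y)$ is convex on $U$ for every $y\in U$;
- *monotone* if $K(x,x^*)\ge0$ for every $x\in X$ and every equilibrium $x^*$;
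- *gradient-monotone* if $\langle m(x)-m(y),x-y\rangle\ge0$ for all $x,y\in X$.

The first two notions are those of Flåm and Antipin [4], the first being imposed here on a neighborhood of $X$. The third goes back to Rosen [13]. Convex-concave games belong to both other classes; see [4, Theorem 2.2] and (4.6) below.

In [4] the players form a prediction and then respond to it by a proximal step. Whether foresight is perfect or imperfect, there is *one* prediction, shared by everybody. Players who do not cooperate have little reason to agree so well. Some look further ahead than others, and news reaches them at different times. How far may their forecasts disagree?

To make the question precise, suppose that at stage $k$ player $i$ expects rival $j$ to play

$$x_j^{k,i}:=\sum_{t=-r}^{1}w_{ij}(t)\,x_j^{k+t},\qquad\text{where }\sum_t w_{ij}(t)=1. \tag{1.2}$$

The weights are fixed real numbers of any sign. We call $\theta_{ij}:=\sum_t t\,w_{ij}(t)$ the *horizon* of this forecast. Myopia has horizon $0$, and perfect foresight has horizon $1$.

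The answer is given by three linear systems, one for each class of games. Their unknowns are real numbers $h_i,s_i$.

| Class of games | Equations, for all $i\ne j$ | |
|---|---|---|
| convex-concave | $\theta_{ij}+\theta_{ji}=h_i+h_j$ | (A) |
| monotone | $\theta_{ij}=h_j+s_j-s_i$ | (B) |
| gradient-monotone | $\theta_{ij}=1+s_j-s_i$ | (C) |

In (C) we put $h_i:=1$. If the system has a solution with all $h_i>1/2$, then in every game of the class proximal play converges to equilibrium once the step is small enough (Theorem 4.5). If it has no solution with all $h_i\ge1/2$, then one fixed game of the class has a nonconvergent run for every small step (Theorem 5.2). Only the borderline of (A) and (B), where the best attainable value of $\min_ih_i$ is exactly $1/2$, remains undecided.

The numbers $s_j$ reset the players' clocks, the action $x_j^k$ being dated $k-s_j$. Such shifts are familiar from delay networks [9]. Thus (C) asks for the horizons of perfect foresight up to a change of clocks. Condition (B) asks that, after such a change, all rivals of $j$ use the same horizon $h_j$. In convex-concave games only the round trips $\theta_{ij}+\theta_{ji}$ matter. The reason is a rigidity property of these games, proved in Lemma 4.4.

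Earlier work treats particular patterns. The methods of Korpelevich [7], Popov [12] and Malitsky [10], like those of [4], use a common prediction. Unequal forecasts occur in primal-dual and block-triangular schemes for linear coupling [1,2,8]. Anticipation in continuous time is studied in [14]. Recently Fujimoto, Abe and Ariu [5] obtained linear convergence under delayed feedback in unconstrained bilinear games by means of extra prediction. Many of these works give explicit step bounds and need less smoothness than we do. Our contribution is to treat all rules (1.2) at once, for any number of players, with constraints and nonlinear interaction, and to supply converses. We know of no earlier necessary conditions of the kind (A)–(C).

Section 2 applies the criteria, and Section 3 specifies the algorithm. Sections 4 and 5 prove sufficiency and necessity.

## 2. Examples

Saddle problems, pairwise zero-sum bilinear games, and the Cournot oligopoly of [4, Example 2.4] are convex-concave. The game $F_1=F_2=(x_1-x_2)^2/2$ on $[-1,1]^2$ is gradient-monotone but not monotone, since $K((1,1),0)=-1$. (It also shows that the diagonal blocks in [4, Proposition 2.3] should be halved. We do not use that proposition.)

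Below, a system of forecasts *works* or *fails* on a class according as Theorem 4.5 or Theorem 5.2 applies.

**A common horizon.** Let $\theta_{ij}=\theta$ for all $i\neq j$. On the first two classes $\theta>1/2$ works and $\theta<1/2$ fails. On gradient-monotone games only $\theta=1$ works, so looking too far ahead is also harmful. The explicit forecast $2x_j^k-x_j^{k-1}$, which needs one proximal step per stage, works on all three classes.

**Two players.** Here (A) and (B) can be solved with $h_1,h_2>1/2$ iff $\theta_{12}+\theta_{21}>1$, while (C) reads $\theta_{12}+\theta_{21}=2$. In the pattern of [2], player 1 responds to $x_2^k$ and player 2 to $x_1^{k+1}+e(x_1^{k+1}-x_1^k)$. Every $e>0$ works on the first two classes. Only $e=1$ works on the third.

**Taking turns.** Let the players move in the order $1,\dots,N$. Each takes the latest action of every rival and adds $e$ times its latest increment. Then $\theta_{ij}=e+1$ for $j<i$, and $\theta_{ij}=e$ for $j>i$. System (A) holds with $h_i=e+1/2$, so every $e>0$ works on convex-concave games. However, (B) implies

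$$\theta_{12}+\theta_{23}+\theta_{31}=\theta_{21}+\theta_{32}+\theta_{13},$$

which is false here. Hence for $N\ge3$ every $e$ fails on the other two classes.

**One myopic player.** Let $N\ge3$ and $\theta_{1j}=0$ for $j\ne1$, all other horizons being $1$. Then (A) forces $h_1=0$, and the system fails on all three classes. The rivals can repair this without the help of player 1. If they forecast that player with horizon $2$, then (C) holds.

**Delays.** Suppose $i$ observes $j$ with lag $\ell_{ij}$ and adds $e_i$ times the last observed increment, so that $\theta_{ij}=e_i-\ell_{ij}$. If the lags split into a receiver's and a sender's part, $\ell_{ij}=\ell_i'+\ell_j''$, then (B) holds with $h_i=e_i-\ell_i'-\ell_i''$. Enough extrapolation then works on the first two classes.

For $N\ge4$, on the other hand, (A) implies

$$\theta_{12}+\theta_{21}+\theta_{34}+\theta_{43}=\theta_{13}+\theta_{31}+\theta_{24}+\theta_{42}.$$

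So if $\ell_{12}$ is the only nonzero lag, *every* choice of the $e_i$ fails, already in a pairwise zero-sum game. For the same reason, perfect foresight among four or more players fails as soon as one horizon is altered, however slightly.

## 3. The algorithm

Let $\psi_i$ be a $C^3$ function on $U_i$ with positive definite Hessian, and let

$$D_i(x_i,y_i):=\psi_i(x_i)-\psi_i(y_i)-\langle\psi_i'(y_i),x_i-y_i\rangle$$

be its Bregman distance. Put $\psi:=\sum\psi_i$ and $D:=\sum D_i$. Fix a step $\alpha>0$.

**Algorithm.** Choose any history $x^{-r},\dots,x^0\in X$. For $k=0,1,\dots$ and every player $i$, let

$$x_i^{k+1}\in\operatorname{argmin}\{\alpha F_i(x_{-i}^{k,i},x_i)+D_i(x_i,x_i^k)\mid x_i\in X_i\}. \tag{3.1}$$

We call the resulting sequence a *run*. The following observations will be used throughout.

- All forecasts lie in a fixed bounded set. For small $\alpha$ the objective in (3.1) is therefore strongly convex on $X_i$, and its minimizer is $O(\alpha)$-Lipschitz in the forecast. By the contraction principle, (3.1) determines $x^{k+1}$ uniquely, even when forecasts involve $x^{k+1}$. We consider only such $\alpha$.

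- Set $w_{ii}(1):=1$ and $w_{ii}(t):=0$ otherwise. Thus $x_i^{k,i}=x_i^{k+1}$ and $\theta_{ii}=1$. With $g_i^k:=m_i(x^{k-1,i})$, the step producing $x^k$ is equivalent to

$$\psi_i'(x_i^k)-\psi_i'(x_i^{k-1})+\alpha g_i^k+n_i^k=0,\qquad n_i^k\text{ normal to }X_i\text{ at }x_i^k. \tag{3.2}$$

- Write $d^k:=x^k-x^{k-1}$. Since $\langle n^k,d^k\rangle\ge0$, multiplying (3.2) by $d^k$ gives $\|d^k\|\le C\alpha$ for $k\ge1$.

- In terms of increments, (1.2) becomes

$$x_j^{k-1,i}=x_j^k+\sum_{t=0}^r\mu_{ij}(t)\,d_j^{k-t},\qquad\sum_t\mu_{ij}(t)=\theta_{ij}-1, \tag{3.3}$$

where $\mu_{ij}(t):=-\sum_{t'\le-t}w_{ij}(t')$.

## 4. Convergence

Fix real numbers $h_i,s_i$ and define $\gamma_{ij}$ for all $i,j$, the diagonal included, by

$$\theta_{ij}-1=a_i+b_j+\gamma_{ij},\qquad a_i:=-s_i,\quad b_j:=h_j+s_j-1. \tag{4.1}$$

Subtracting a constant from all $s_i$, we arrange that $a_i\ge0$ and $b_j\le0$. Take an integer $R\ge\max\{r+1,|b_1|,\dots,|b_N|\}$ and put

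$$\delta_k:=\Big(\sum_{t=0}^R\|d^{k-t}\|^2\Big)^{1/2}.$$

Then $\delta_k\le C\alpha$ for $k\ge R+1$.

Given a reference point $p\in X$, write $J=(J_{ij})$ for the Jacobian of $m$, and let

$$\Gamma_i(x):=\langle m_i(x),x_i-p_i\rangle,\qquad\Gamma:=\sum_i\Gamma_i,\qquad G_{ij}(x):=J_{ij}(x)^T(x_i-p_i).$$

The positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $\alpha$, $k$, $p$ or the run. Constants $C_p$ may depend on $p$.

For real sequences we write $\sigma_k\preceq\sigma_k'$ if there are numbers $\rho_k$ with $|\rho_k|\le C\alpha\delta_k$ such that

$$\sigma_k-\sigma_k'\le\rho_{k-1}-\rho_k+C\alpha\delta_k^2\qquad\text{for }k\ge R+2.$$

We write $\sigma_k\approx\sigma_k'$ if this holds in both directions. Note that terms of order $\delta_k^3$ are $\approx0$.

Four lemmata prepare the theorem. The first explains why only the horizons matter.

**Lemma 4.1.** *If $G:X\to E_j$ is bounded by $C$ and $C$-Lipschitz, then for $0\le t\le R$,*

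$$\alpha\langle G(x^k),d_j^{k-t}\rangle\approx\alpha\langle G(x^k),d_j^k\rangle.$$

**Proof.** For $t<R$ let $\rho_k:=\alpha\langle G(x^k),d_j^{k-t}\rangle$. Then

$$\rho_k-\rho_{k-1}=\alpha\langle G(x^k),d_j^{k-t}-d_j^{k-t-1}\rangle+O(\alpha\delta_k^2).$$

Now use induction on $t$. □

The second lemma controls the constraints. As in [10], we compare consecutive optimality conditions.

**Lemma 4.2.** *We have $\langle n^k,d^k\rangle\preceq0$ and, for each $i$,*

$$-\alpha\langle m_i(x^k),d_i^k\rangle\approx2D_i(x_i^k,x_i^{k-1})+\langle n_i^k,d_i^k\rangle.$$

**Proof.** For the second claim multiply (3.2) by $d_i^k$, and use $g_i^k=m_i(x^k)+O(\delta_k)$ together with

$$\langle\psi_i'(x_i^k)-\psi_i'(x_i^{k-1}),d_i^k\rangle=2D_i(x_i^k,x_i^{k-1})+O(\delta_k^3).$$

For the first, let $H_k:=\psi''(x^k)$. Since $R\ge r+1$, we have $g^k-g^{k-1}=O(\delta_k)$. So (3.2) gives $n^k-n^{k-1}=H_k(d^{k-1}-d^k)+O(\alpha\delta_k)$. Because $\langle n^{k-1},d^k\rangle\le0$,

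$$\langle n^k,d^k\rangle\le\langle n^k-n^{k-1},d^k\rangle\le\tfrac12\langle H_kd^{k-1},d^{k-1}\rangle-\tfrac12\langle H_kd^k,d^k\rangle+C\alpha\delta_k^2.$$

Replace $H_k$ by $H_{k-1}$ in the first term on the right, at a cost $O(\delta_k^3)$, and take $\rho_k:=\frac12\langle H_kd^k,d^k\rangle$. □

Next we modify the usual Lyapunov function, much as multipliers are used for multistep methods [11]. Let

$$V(x):=D(p,x)+\alpha\sum_ia_i\Gamma_i(x).$$

Interpolate the actions of player $j$ linearly between integer times, and let $z_j^k$ be the value at time $k+b_j$. Since $X$ is a product of convex sets, $z^k\in X$. Also $z^k-x^k=O(\delta_k)$.

**Lemma 4.3.** *For every $p\in X$,*

$$V(x^k)-V(x^{k-1})+\sum_i(2h_i-1)D_i(x_i^k,x_i^{k-1})+\alpha\Gamma(z^k)+\alpha\sum_{i,j}\gamma_{ij}\langle G_{ij}(x^k),d_j^k\rangle\preceq0. \tag{4.2}$$

**Proof.** Multiply (3.2) by $x^k-p$. The three-point identity [3] and $\langle n^k,x^k-p\rangle\ge0$ give

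$$D(p,x^k)-D(p,x^{k-1})+D(x^k,x^{k-1})+\alpha\langle g^k,x^k-p\rangle\le0. \tag{4.3}$$

Functions without argument are now evaluated at $x^k$. By (3.3), Taylor's formula and Lemma 4.1,

$$\alpha\langle g^k,x^k-p\rangle\approx\alpha\Gamma+\alpha\sum_{i,j}(a_i+b_j+\gamma_{ij})\langle G_{ij},d_j^k\rangle.$$

We have $\nabla_j\Gamma_i=G_{ij}$ for $j\ne i$, and $\nabla_i\Gamma_i=G_{ii}+m_i$. Summing over $j$ therefore yields

$$\alpha\sum_j\langle G_{ij},d_j^k\rangle\approx\alpha\Gamma_i(x^k)-\alpha\Gamma_i(x^{k-1})-\alpha\langle m_i,d_i^k\rangle.$$

Summing over $i$ yields $\sum_iG_{ij}=\nabla_j\Gamma-m_j$. Moreover, $z_j^k-x_j^k$ is a fixed combination of $d_j^k,\dots,d_j^{k-R}$ whose coefficients add up to $b_j$. So Taylor's formula and Lemma 4.1 give

$$\alpha\Gamma+\alpha\sum_jb_j\langle\nabla_j\Gamma,d_j^k\rangle\approx\alpha\Gamma(z^k).$$

Since $a_i+b_i=h_i-1$, we obtain

$$\begin{aligned}\alpha\langle g^k,x^k-p\rangle\approx{}&\alpha\Gamma(z^k)+\alpha\sum_ia_i\{\Gamma_i(x^k)-\Gamma_i(x^{k-1})\}\\&+\alpha\sum_{i,j}\gamma_{ij}\langle G_{ij},d_j^k\rangle-\alpha\sum_i(h_i-1)\langle m_i,d_i^k\rangle.\end{aligned}$$

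Each $\langle n_i^k,d_i^k\rangle$ is nonnegative, so $\sum_i(1-h_i)\langle n_i^k,d_i^k\rangle\le C\langle n^k,d^k\rangle$. Both parts of Lemma 4.2 now give

$$2\sum_i(h_i-1)D_i(x_i^k,x_i^{k-1})\preceq-\alpha\sum_i(h_i-1)\langle m_i,d_i^k\rangle.$$

Insert the last two displays in (4.3). □

The last term of (4.2) is of first order in $d^k$, so the distances $D_i$ cannot absorb it. Here the structure of the game enters.

**Lemma 4.4.** *Let $p$ be an equilibrium.*

(a) *If the game is monotone, then $\|G_{ii}(x)\|^2\le C\,\Gamma(x)$ for all $i$ and all $x\in X$.*

(b) *If the game is convex-concave and $A:=(J(p)-J(p)^T)/2$, then*

$$\|G_{ij}(x)-A_{ij}^T(x_i-p_i)\|^2\le C_p\,\Gamma(x)\qquad\text{for all }i,j\text{ and all }x\in X.$$

Part (b) says that, up to an error of order $\Gamma^{1/2}$, the vectors $G_{ij}$ are those of a pairwise zero-sum bilinear game.

**Proof.** We use Glaeser's inequality [6]: if $f\ge0$ is $C^2$ on $U$, then

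$$\|f'(x)\|^2\le Cf(x)\qquad\text{on }X. \tag{4.4}$$

Indeed, $0\le f(x-tf'(x))\le f(x)-t\|f'(x)\|^2/2$ for a small fixed $t>0$. The constant depends only on bounds for $f'$ and $f''$ on a fixed compact neighborhood of $X$ in $U$.

For $y,z\in U$ let

$$\beta_i(z,y):=F_i(z_{-i},y_i)-F_i(z)-\langle m_i(z),y_i-z_i\rangle\ge0.$$

Then

$$K(z,y)+\sum_i\beta_i(z,y)=\langle m(z),z-y\rangle. \tag{4.5}$$

Gradients of $\beta_i$ and $K$ will refer to the first argument.

(a) By (4.5) and monotonicity, $\beta_i(x,p)\le\Gamma(x)$. Since $\nabla_i\beta_i(x,p)=G_{ii}(x)$, the claim follows from (4.4).

(b) We have $K(y,y)=0$ and $\nabla K(y,y)=m(y)$. By convexity, $\kappa(z,y):=K(z,y)-\langle m(y),z-y\rangle\ge0$. Thus (4.5) becomes

$$\kappa(z,y)+\sum_i\beta_i(z,y)=\langle m(z)-m(y),z-y\rangle, \tag{4.6}$$

with all terms on the left nonnegative. In particular $m$ is monotone on $U$. Also $K(x,p)\ge\langle m(p),x-p\rangle\ge0$ on $X$, so (a) applies. As $A_{ii}=0$, this settles the case $i=j$.

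Fix $x\in X$ and $i\ne j$, and put $\varepsilon:=\Gamma(x)^{1/2}$. For $(z,y)=(x,p)$ and for $(z,y)=(p,x)$, the right side of (4.6) is at most $\varepsilon^2$. Define

$$f_i(z):=F_i(z_{-i},x_i)-F_i(z_{-i},p_i).$$

Applying (4.4) to $\beta_i(\cdot,p)$ at $x$, and to $\beta_i(\cdot,x)$ at $p$, we find that the three vectors

$$G_{ij}(x)-\nabla_jf_i(x),\qquad\nabla_jf_i(p)-J_{ij}(p)^T(x_i-p_i),\qquad J_{ii}(p)(x_i-p_i) \tag{4.7}$$

are $O(\varepsilon)$.

We next show that $\nabla f_i(x)-\nabla f_i(p)=O(\varepsilon)$. Let $o:=(x+p)/2$ and, for $y\in X$,

$$T(y):=K(x,y)+K(p,y)-2K(o,y)\ge0.$$

Subtract from $K(\cdot,y)$ its tangent at $o$. The result is a nonnegative function whose values at $x$ and $p$ add up to $T(y)$. Hence (4.4) gives

$$\|\nabla K(x,y)-\nabla K(p,y)\|\le C\,T(y)^{1/2}. \tag{4.8}$$

Now $T(p)=\kappa(x,p)-2\kappa(o,p)\le\varepsilon^2$, and likewise $T(x)\le\varepsilon^2$. Put $y':=(p_{-i},x_i)$ and $y'':=(x_{-i},p_i)$. The Ky Fan function is additively separable in its second argument, so

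$$T(y')+T(y'')=T(p)+T(x)\le2\varepsilon^2.$$

Since $f_i=K(\cdot,p)-K(\cdot,y')$, the assertion follows from (4.8). Together with (4.7) it gives

$$G_{ij}(x)=J_{ij}(p)^T(x_i-p_i)+O(\varepsilon).$$

Finally, $J_{ij}(p)^T=A_{ij}^T+S_{ji}$, where $S$ is the symmetric part of $J(p)$. As $S$ is positive semidefinite, $\ker S_{ii}\subset\ker S_{ji}$. Hence $\|S_{ji}\xi\|\le C_p\|S_{ii}\xi\|$ for all $\xi\in E_i$. But $S_{ii}(x_i-p_i)$ is the third vector in (4.7). □

**Theorem 4.5** (Convergence under private foresight). *Suppose that one of the following holds:*

(a) *the game is convex-concave, and* (A) *has a solution with all $h_i>1/2$;*

(b) *the game is monotone, and* (B) *has a solution with all $h_i>1/2$;*

(c) *the game is gradient-monotone, and* (C) *has a solution.*

*Then there is $\bar\alpha>0$, depending on the game, the forecasts and $\psi$, such that for $0<\alpha<\bar\alpha$ every run of* (3.1) *converges to an equilibrium. Moreover, $\sum_{k\ge1}\|x^k-x^{k-1}\|^2$ is bounded independently of $\alpha$ and the run.*

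**Proof.** Use the given solution in (4.1), taking all $s_i$ equal in case (a). In case (c) we have $\gamma=0$. In case (b) the matrix $\gamma$ is diagonal. In case (a), $\gamma_{ij}=-\gamma_{ji}$ for $i\ne j$.

Let $p$ be any equilibrium. In all three cases $\Gamma\ge0$ on $X$. In case (a) let $M$ be the block matrix $(\gamma_{ij}A_{ij})$. It is *symmetric*, because $A_{ji}=-A_{ij}^T$ and $A_{ii}=0$. In the other cases let $M:=0$. Define $Y:X\to E$ by

$$Y_j(x):=\sum_i\gamma_{ij}G_{ij}(x)-(M(x-p))_j.$$

This map is Lipschitz. It vanishes in case (c), and otherwise $\|Y\|^2\le C_p\Gamma$ on $X$ by Lemma 4.4. Consequently

$$\Gamma(z^k)+\langle Y(x^k),d^k\rangle\ge\Gamma(z^k)-C_p\Gamma(z^k)^{1/2}\delta_k-C\delta_k^2\ge-C_p\delta_k^2.$$

By symmetry of $M$, the term $\langle M(x^k-p),d^k\rangle$ equals the increment of $\frac12\langle x-p,M(x-p)\rangle$ up to $O(\delta_k^2)$. Put

$$W_p(x):=V(x)+\tfrac\alpha2\langle x-p,M(x-p)\rangle.$$

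Since all $h_i>1/2$, inequality (4.2) gives, for $k\ge R+2$,

$$W_p(x^k)+\rho_k+c\|d^k\|^2\le W_p(x^{k-1})+\rho_{k-1}+C_p\alpha\delta_k^2,\qquad|\rho_k|\le C\alpha\delta_k. \tag{4.9}$$

Further, $\langle m_i(p),x_i-p_i\rangle\ge0$ on $X$, so $\Gamma_i(x)\ge-C\|x-p\|^2$. Recall that $a_i\ge0$ and $\|M\|\le C$. Hence, for $\alpha$ below a bound independent of $p$,

$$W_p(x)\ge c\|x-p\|^2\qquad\text{on }X. \tag{4.10}$$

Now fix one equilibrium $p^0$, which exists by [4, Proposition 1.1]. Require also that $(R+1)C_{p^0}\alpha\le c/2$ in (4.9). Summing (4.9) for $p=p^0$ gives $\sum_k\|d^k\|^2\le C$. In particular $\delta_k\to0$. Passing to the limit in (3.2), we see that $-m(p)$ is normal to $X$ at every cluster point $p$ of the run. So each cluster point is an equilibrium.

Apply (4.9) to such a $p$. Whatever the size of $C_p$, the last term is now summable. The bounded sequence $W_p(x^k)+\rho_k$ therefore converges. Its limit is $0$, because $\rho_k\to0$ and $W_p(p)=0$. By (4.10), $x^k\to p$. □

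By (3.2), the distance from $-m(x^k)$ to the normal cone at $x^k$ is $O(\delta_k/\alpha)$. The least such residual in the first $k$ stages is thus $O(1/(\alpha\sqrt k))$, the same order that the usual argument gives under a common prediction.

In case (c) we used only that $\Gamma\ge0$ on $X$ for every equilibrium. This is the quasi-monotonicity with respect to equilibrium of [4].

## 5. Nonconvergence

In this section $\psi_i=\|\cdot\|^2/2$. We identify $\mathbb R^2$ with $\mathbb C$, writing $\iota:=\sqrt{-1}$ and $\langle\xi,\xi'\rangle=\operatorname{Re}(\bar\xi\xi')$. Let $\hat w_{ij}(z):=\sum_tw_{ij}(t)z^t$. A sequence $z^k\xi$ is forecast as $\hat w_{ij}(z)z^k\xi$, and

$$\hat w_{ij}(e^{\iota\phi})=1+\iota\theta_{ij}\phi+O(\phi^2). \tag{5.1}$$

**Lemma 5.1.** *Let all $E_i=\mathbb C$, and let the costs be real polynomials, invariant under $x\mapsto e^{\iota\phi}x$. Let $v$ have positive real coordinates, and let $\omega>0$. Suppose that $m(x)=-\iota\omega x$ on $\mathbb Cv$, and that the real-linear map $L:=J(v)+\iota\omega$ satisfies $\ker L=\ker L^T=\mathbb Cv$. Suppose also that*

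$$\chi:=\tfrac12\omega^2\|v\|^2-\omega\sum_{i,j}\theta_{ij}\langle v_i,J_{ij}(v)(\iota v_j)\rangle>0.$$

*Let $X_1:=\{|x_1|\le v_1\}$, and $X_i:=\{|x_i|\le2v_i\}$ for $i>1$. Then for every small $\alpha>0$ algorithm* (3.1) *has a nonconvergent run.*

**Proof.** We seek a run $x^k=z^ku$ with $z=e^{\iota\alpha\Omega}$ and $u_1=v_1$. As normals we take $n_1^k=\alpha\lambda x_1^k$, and $n_i^k=0$ for $i>1$. By invariance, (3.2) reduces to

$$\frac{z-1}{\alpha}u_i+m_i\big((\hat w_{ij}(z)u_j)_j\big)+\lambda zv_1(e_1)_i=0\qquad\text{for all }i, \tag{5.2}$$

where $e_1=(1,0,\dots,0)$. These are $2N$ real equations in the $2N$ real unknowns $u_2,\dots,u_N,\Omega,\lambda$. They extend smoothly to $\alpha=0$, where $(u,\Omega,\lambda)=(v,\omega,0)$ solves them. The derivative in the unknowns at that point is

$$(\dot u,\dot\Omega,\dot\lambda)\mapsto L\dot u+\dot\Omega\,\iota v+\dot\lambda v_1e_1,\qquad\dot u_1=0.$$

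If this vector vanishes, its inner products with $v$ and $\iota v$ give $\dot\lambda=\dot\Omega=0$. Then $\dot u\in\mathbb Cv$, and so $\dot u=0$. The implicit function theorem therefore provides a smooth branch of solutions for small $\alpha$.

Differentiate (5.2) along this branch at $\alpha=0$, use (5.1), and take the inner product with $v$. The result is $\lambda'(0)v_1^2-\chi=0$. So for small $\alpha>0$ we have $\lambda>0$, $u\in X$ and $z\ne1$. Thus $n_1^k$ is an outward normal, and $z^ku$ is a nonconvergent run. □

**Theorem 5.2** (Necessity of the conditions). *In each of the following cases there is one game of the stated kind, with polynomial costs, in which* (3.1) *with Euclidean distances has a nonconvergent run for every sufficiently small $\alpha>0$:*

(a) *a convex-concave game, indeed a pairwise zero-sum bilinear one, if* (A) *has no solution with all $h_i\ge1/2$;*

(b) *a monotone game, if* (B) *has no solution with all $h_i\ge1/2$;*

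(c) *a gradient-monotone game, if* (C) *has no solution.*

**Proof.** (a) The system $y_i+y_j=\theta_{ij}+\theta_{ji}-1$ $(i<j)$ has no solution $y\ge0$. By Farkas' lemma there is a real symmetric matrix $(c_{ij})$, with zero diagonal and nonnegative row sums, such that

$$\sum_{i<j}c_{ij}(\theta_{ij}+\theta_{ji}-1)<0. \tag{5.3}$$

Add a small $t>0$ to all off-diagonal entries. Then (5.3) persists, and the row sums become positive. Call them $v_i^2$, with $v_i>0$. The matrix $\operatorname{diag}(v_i^2)-(c_{ij})$ annihilates $\mathbf 1=(1,\dots,1)$, and on $\mathbf 1^\perp$ it has been shifted by $Nt$ times the identity. So for small $t$ its kernel is exactly $\mathbb R\mathbf 1$. Define

$$m_i(x):=-\iota\sum_{j\ne i}\frac{c_{ij}}{v_iv_j}x_j,\qquad F_i(x):=\langle m_i(x),x_i\rangle.$$

The map $m$ is skew. Hence the game is pairwise zero-sum, and $K(x,y)=-\langle m(x),y\rangle$ is bilinear. With $\omega=1$ we have $L^T=-L$ and $\ker L=\mathbb Cv$. Finally,

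$$\chi=\sum_{i\ne j}c_{ij}(\tfrac12-\theta_{ij})>0$$

by (5.3). Lemma 5.1 applies.

(b) Convex-concave games are monotone. By (a) we may thus assume that (A) has a solution with all $h_i\ge1/2$. Then $\gamma_{ij}:=\theta_{ij}-h_j$ $(i\ne j)$ is antisymmetric. If its sums around all triangles were zero, (B) would hold with $s_1=0$ and $s_j=\gamma_{1j}$. So $N\ge3$ and, after relabeling, $\gamma_{12}+\gamma_{23}+\gamma_{31}\ne0$.

Let $(i,j,l)$ range over the three cyclic shifts of $(1,2,3)$. Then

$$3\eta:=\sum_i(\theta_{il}-\theta_{ij})=-2(\gamma_{12}+\gamma_{23}+\gamma_{31})\ne0.$$

Choose real numbers $\phi_1,\phi_2,\phi_3$ with $\theta_{il}+\phi_l-\theta_{ij}-\phi_j=\eta$ for all three shifts. Put

$$\tau_j(\alpha):=\frac{(1-e^{\iota\alpha})\,e^{\iota\alpha(\phi_i-\phi_j)}}{\alpha\,\hat w_{ij}(e^{\iota\alpha})}.$$

There is $C_0$ with $|\tau_j(\alpha)+\iota|\le C_0\alpha$ for small $\alpha$. Fix a real $\sigma$ such that $\sigma\eta<-C_0$.

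*The game.* Players beyond the third have a single strategy and zero cost. Player $i\le3$ chooses $x_i=(\xi_i,\zeta_i,\tau_i)\in\mathbb C\times\mathbb R\times\mathbb C$ subject to $|\xi_i|\le\zeta_i\le1$ and $|\tau_i|\le2$. The cost is

$$F_i(x):=\langle\tau_j\xi_j,\xi_i\rangle+\zeta_i\{\sigma\operatorname{Im}(\bar\xi_j\xi_l)-\operatorname{Re}\tau_j+\Lambda Q_i\}, \tag{5.4}$$

where

$$Q_i:=|\xi_j-\xi_l|^2+q_j+q_l,\qquad q_j:=(1-|\xi_j|^2)^2+|\tau_j+\iota|^2.$$

The constant $\Lambda$ is chosen below. Note that $F_i$ is linear in $x_i$ and independent of $\tau_i$.

*Monotonicity.* Write $\sum F_i=f+\Lambda Q$ with $Q:=\sum\zeta_iQ_i$. Let $Z$ be the circle on which all $\xi_i$ are equal and of modulus one, all $\zeta_i=1$, and all $\tau_i=-\iota$. The function $f$ vanishes on $Z$. At the point of $Z$ with $\xi_i=1$ its first variation is

$$\sum_i\{\operatorname{Im}(\dot\xi_j-\dot\xi_i)+\sigma\operatorname{Im}(\dot\xi_l-\dot\xi_j)\}=0.$$

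By rotation invariance $f'=0$ on all of $Z$, and so $|f|\le C\operatorname{dist}(\cdot,Z)^2$ on $X$. Also $|f|\le C\sum\zeta_i$ on $X$. There are two cases.

- At least two of the $\zeta_i$ are $\ge1/2$, say $\zeta_1$ and $\zeta_2$. Then $2Q\ge|\xi_2-\xi_3|^2+|\xi_3-\xi_1|^2+q_1+q_2+q_3$. Since $1-\zeta_i\le1-|\xi_i|\le1-|\xi_i|^2$, it follows that $Q\ge c\operatorname{dist}(x,Z)^2$.
- At least two of the $\zeta_i$ are $<1/2$. Then every $Q_i\ge9/16$, and $Q\ge\frac9{16}\sum\zeta_i$.

Hence $|f|\le C_1Q$ on $X$, with $C_1$ independent of $\Lambda$. Take $\Lambda:=C_1+1$. Then $\sum F_i\ge Q\ge0$ on $X$, and $Q$ vanishes only on $Z$ and where all $\zeta_i=0$.

Each player can secure cost zero, so $Q=0$ at every equilibrium. No point of $Z$ is an equilibrium, since there the deviation $\xi_i=\iota\xi_j$ lowers $F_i$ from $0$ to $-1$. Thus every equilibrium $x^*$ has all $\xi_i^*=0$ and $\zeta_i^*=0$. It follows that $K(x,x^*)=\sum F_i(x)\ge0$ on $X$.

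*The run.* Let

$$\xi_i^k:=e^{\iota\alpha(k+\phi_i)},\qquad\zeta_i^k:=1,\qquad\tau_i^k:=\tau_i(\alpha).$$

These points are feasible for small $\alpha$, and the constant coordinates are forecast exactly. The $\xi$-component of (3.2) holds with zero normal, by the definition of $\tau_j(\alpha)$. So does the $\tau$-component, trivially. The $\zeta$-component requires only that the brace in (5.4) be nonpositive at the forecasts of player $i$. That value does not depend on $k$, and by (5.1) it is at most

$$(\sigma\eta+C_0)\alpha+O(\alpha^2).$$

This is negative for small $\alpha$, so we have a nonconvergent run.

(c) Recall that $\theta_{ii}=1$. Since (C) has no solution, the full matrix $(\theta_{ij})$ lies outside the subspace of matrices $(a_i+b_j)$. Hence there is a real matrix $P$, with zero row and column sums, such that $\sum_{i,j}P_{ij}\theta_{ij}=-1$.

For $x\in\mathbb C^N$ let $u:=N^{-1}\sum x_i$ and $y:=x-u\mathbf 1$. Put

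$$q(y,u):=\sum_{i,j}P_{ij}\langle y_i,u\rangle\langle y_j,\iota u\rangle+\Lambda\|y\|^2|u|^2,\qquad\Phi(x):=\tfrac12\|y\|^2+\varepsilon q(y,u),$$

with $\Lambda$ so large that $q(y,u)\ge\|y\|^2|u|^2$. The function $q$ is a quadratic form in each argument. On $U:=\{x\mid|x_i|<3\text{ for all }i\}$, the second derivative of $\Phi$ in a direction $(\dot y,\dot u)$ is therefore at least

$$\|\dot y\|^2+\varepsilon\big(2\|y\|^2|\dot u|^2-C_2\|y\|\,|\dot u|\,\|\dot y\|\big)\ge(1-\varepsilon C_2^2/8)\|\dot y\|^2,$$

where $C_2$ does not depend on $\varepsilon$. Fix $\varepsilon>0$ so small that $\Phi$ is convex on $U$. For $\omega>0$ define

$$F_i(x):=\Phi(x)-\frac{\omega}{N-1}\sum_{j\ne i}\langle\iota x_j,x_i\rangle.$$

These costs are rotation invariant. The map $m$ is $\Phi'$ plus a skew linear map, so the game is gradient-monotone.

Take $v:=\mathbf 1$. On $\mathbb Cv$ we have $\Phi'=0$ and $m(x)=-\iota\omega x$. The Hessian $S:=\Phi''(v)$ has the quadratic form

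$$\|\dot y\|^2+2\varepsilon q(\dot y,1)=(1+2\varepsilon\Lambda)\|\dot y\|^2+2\varepsilon\sum_{i,j}P_{ij}\operatorname{Re}\dot x_i\operatorname{Im}\dot x_j,$$

where we used the zero row and column sums of $P$. So $S$ is positive semidefinite with kernel $\mathbb Cv$, and $\langle1,S_{ij}\iota\rangle=\varepsilon P_{ij}$. The map $L$ is $S$ plus a skew map vanishing on $\mathbb Cv$. Hence $\ker L=\ker L^T=\mathbb Cv$. Finally,

$$\chi=-\varepsilon\omega\sum_{i,j}P_{ij}\theta_{ij}+O(\omega^2)=\varepsilon\omega+O(\omega^2).$$

Fix $\omega$ so small that $\chi>0$, and apply Lemma 5.1. □

The runs just constructed start from particular histories, and we do not claim that they attract others. They do show that, outside the stated conditions, no reduction of the constant step can restore the conclusion of Theorem 4.5.
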